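\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcounter{shared}
\newtheorem{theorem}[shared]{Theorem}
\newtheorem{lemma}[shared]{Lemma}
\newtheorem{observation}[shared]{Observation}
\newtheorem{proposition}[shared]{Proposition}
\newtheorem{corollary}[shared]{Corollary}

\floatstyle{ruled}
\newfloat{procedure}{htb}{lop}
\floatname{procedure}{Procedure}
\renewcommand{\theprocedure}{P\arabic{procedure}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ex}{\mathrm{ex}}

\title{Randomness-Efficient Algorithms for Approximate\\ DNF Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted model count of a formula in Disjunctive Normal Form (DNF) can be approximated in nearly linear time by Monte Carlo sampling. Burkhardt, Harris and Schmitt recently reduced the number of random bits needed, but their bound is still superlinear in the number of clauses.

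We reduce it exponentially. For a formula of length $N$ with weights bounded away from $0$ and $1$, and any fixed $\gamma>0$, we obtain relative error $\eps$ with work $O(N^{1+\gamma}\eps^{-2-\gamma})$. The algorithm draws $O(\log N)$ random bits when $\eps$ is inverse-polylogarithmic, and $O(\log^2 N/\log\log N)$ bits when $\eps$ is inverse-polynomial. In particular, inverse-polynomial relative error can be achieved deterministically in time $N^{O(\log N/\log\log N)}$.
\end{abstract}

\section{Introduction}

The \emph{Model Counting Problem} asks for the number, or the total weight, of the assignments that satisfy a formula. For formulas in Disjunctive Normal Form (DNF), it arises in probabilistic databases and in network reliability. Exact counting is \#P-hard. However, Karp and Luby \cite{KL} and Karp, Luby and Madras \cite{KLM} showed how to compute an \emph{$(\eps,\delta)$ approximation} of the satisfaction probability $\mu$, that is, a value $\hat\mu$ with
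\[
\Pr\bigl(|\hat\mu-\mu|\le\eps\mu\bigr)\ge 1-\delta .
\]
Later schemes use hashing \cite{MSV} or streaming methods \cite{pepin}.

Burkhardt, Harris and Schmitt \cite{BHS} study the work and the randomness of this task together. Consider a formula with $n$ variables and $m$ clauses of average width $w$, with weights in $[b,1-b]$. Their main theorem gives expected work $O(mw\log(2/p)\log(1/\delta)/\eps^2)$ and expected randomness
\[
O\Bigl(\frac{\min\{n/p,\ m\log(2/p)\log(1/b)\}\log(1/\delta)}{\eps^2}+m\log m\Bigr),
\]
where $p\in[1/m,1]$ is $\mu$ divided by the sum of the clause probabilities.

A separate line of work derandomizes unweighted counting. Write $N=mw$. Improving on Luby and Veli\v{c}kovi\'c \cite{LV}, Gopalan, Meka and Reingold \cite{GMR} obtain inverse-polylogarithmic \emph{additive} error in time $N^{\tO(\log\log N)}$. Relative error $\eps$ reduces to additive error $\eps/m$. At that accuracy, the generator of De, Etesami, Trevisan and Tulsiani \cite{DETT} (see also \cite{Tal}) uses $O(\log^2N\log\log N)$ bits for $\eps\ge N^{-O(1)}$. The resulting deterministic time $N^{O(\log N\log\log N)}$ is the best published bound we know at inverse-polynomial accuracy.

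Our contribution is an algorithm that has almost linear work and uses fewer random bits than either the sampler of \cite{BHS} or this generator. Let $\Lambda=16mw/\eps$ and $\lambda=\log\Lambda$. For fixed $b,\gamma>0$, its worst-case work and randomness are
\[
O\Bigl(\frac{mw\,\Lambda^{\gamma}\log(1/\delta)}{\eps^2}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\lambda+\frac{\lambda\log(1/\eps)}{\log\lambda}+\log\frac1\delta\Bigr).
\]
Table~\ref{tab} compares the randomness bounds, and Theorem~\ref{main} is the formal statement. Compared with \cite{BHS}, the price is a factor $\Lambda^\gamma$ in place of $\log(2/p)$ in the work, and constants that depend on $b$. Enumerating the random strings gives deterministic time $N^{O(\log N/\log\log N)}$ at inverse-polynomial relative error. To our knowledge, no $N^{o(\log N)}$ bound was known at this accuracy, even for additive error.

\begin{table}[ht]
\small
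\centering
\caption{Random bits for relative error $\eps$, up to constant factors, with $b$ and $\delta$ constant and $N=mw$. The second row is for unweighted formulas.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
\toprule
Algorithm & $\eps=(\log N)^{-O(1)}$ & $\eps=N^{-O(1)}$\\
\midrule
Burkhardt et al.\ \cite{BHS} & \multicolumn{2}{c}{$m\log m+\eps^{-2}\min\{n/p,\ m\log(2/p)\}$}\\
Karp--Luby with \cite{DETT} & $\log^2N\log\log N$ & $\log^2N\log\log N$\\
Main Algorithm & $\log N$ & $\log^2N/\log\log N$\\
\bottomrule
\end{tabular}
\end{table}

We start from the method of \cite{LV,GMR}: divide the variables into blocks, drop the clauses that have too many variables in one block, and fill each block from a short seed. Three further ideas are needed. First, we split $\mu$ among clusters of similar clauses, using weights that change slowly with the assignment. This converts additive error on a block into relative error for the whole count. Second, dropping clauses causes an error much larger than $\eps$, and we cancel it by repeatedly re-partitioning what was lost. Third, all blocks share one randomly chosen generator, which fools every narrow DNF at once.

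Two recent papers are close to ours in technique. The depth-three circuit lower bound of \cite{OpenAI} expands a randomly restricted CNF into narrow CNFs, and then uses sparsification and limited independence. Gheorghiu \cite{Ghe} learns DNFs with membership queries from a product of per-block samples, at a cost whose exponent has the same form as our randomness bound. That paper also gives short descriptions of narrow CNFs through conditional probabilities, an idea we use in the Appendix. Its partition is fully random, its samples are drawn afresh for each block, and its error is additive.

\section{Preliminaries and notation}

A \emph{clause} $C$ is a non-contradictory set of literals, viewed as their conjunction. Its \emph{width} $W(C)$ is its cardinality. A formula $\Psi$ is a set of clauses, and $f_\Psi(x)\in\{0,1\}$ indicates whether the assignment $x$ satisfies one of them. A \emph{$k$-DNF} has any number of clauses, each of width at most $k$. Auxiliary formulas may contain the empty clause.

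The input $\Phi$ has $m$ clauses, total width $mw$, and $n\le mw$ variables. Under the distribution $\rho$, each variable $v$ is true independently with probability $\rho(v)\in[b,1-b]$. We wish to estimate $\mu=\E_\rho f_\Phi$. We write $\rho(C)$ for the probability that $C$ is true, and put $\rho(\Psi)=\sum_{C\in\Psi}\rho(C)$ and $W(\Psi)=\sum_{C\in\Psi}W(C)$. As in \cite{BHS}, arithmetic operations have unit cost. Logarithms are natural unless a base is shown.

Fix $b\in(0,1/2]$ and $\gamma\in(0,1/10]$. All hidden constants may depend on them, and from now on $\tO$ hides factors $\lambda^{O(1)}$. We assume that $\Lambda=16mw/\eps$ exceeds a large constant, since otherwise $\mu$ can be computed exactly. Define
\[
L=\log\frac{\lambda}{\eps},\quad s^*=\frac{\lambda L}{\log\lambda},\quad
\eta=e^{-10L},\quad t=\Bigl\lceil\frac{\gamma L}{\log\lambda}\Bigr\rceil,\quad \pi=\lambda^{-1-1/\gamma}.
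\]
Our budget of random bits is $O(s^*)$. Note that $\log\lambda\le L\le2\lambda$ and $4t\le\lambda$, so
\begin{equation}\label{params}
(4t\pi)^t\le e^{-L}=\eps/\lambda,\qquad \lambda^t\le e^{2L},\qquad \lambda^t=\tO(\Lambda^\gamma).
\end{equation}
Finally, let $k=\Theta(\log\lambda)$ be the largest integer with $16(4/b)^{4k}\le\lambda^{1/10}$. Both $2^k$ and $b^{-k}$ are then at most $\lambda^{1/40}$.

We use three standard facts. The \emph{Fourier norm} of a function of bits is the sum of the absolute values of its Fourier coefficients. It is submultiplicative, and equals $1$ for the indicator of an affine subspace.
\begin{enumerate}
\item[(F1)] One can generate $I$ uniform, $u$-wise independent strings of length $s$ from $u\max\{s,\lceil\log_2I\rceil\}$ bits by evaluating a random polynomial. For even $u\ge4$, the average of $I$ $u$-wise independent variables in $[0,1]$ deviates from its mean by $\zeta$ or more with probability at most $2(u/(I\zeta^2))^{u/2}$ \cite{BR}.
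\item[(F2)] From $O(\log u+\log\log n'+\log(1/\beta))$ bits one can generate $n'$ bits so that every function of degree at most $u$ and Fourier norm $A$ has mean within $\beta A$ of its mean on uniform bits. Each bit is computable in time polynomial in $u$, $\log n'$ and $\log(1/\beta)$ \cite{NN}.
\item[(F3)] Suppose a procedure uses $s$ bits and succeeds with probability at least $0.9$. Run it $O(\log(1/\delta))$ times, with seeds taken along an expander walk. This uses $O(s+\log(1/\delta))$ bits and $s^{O(1)}$ work per seed. Each seed is uniform, and a majority of the runs succeed with probability at least $1-\delta$; see \cite{BGG}.
\end{enumerate}

\section{Pseudorandom Sampling for Narrow Formulas}

The Karp--Luby sampler chooses a clause, draws an assignment that satisfies it, and checks whether it is the first true clause. This can have probability as low as $1/m$, so a direct derandomization must be accurate to within $\eps/m$. We will only need accuracy $\eta=(\eps/\lambda)^{10}$, and only for width $k$.

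\begin{theorem}\label{generator}
Using $O(\sqrt\lambda\,L)$ random bits, one can choose a map $G$ from seeds of length $O(L)$ to assignments such that, with probability at least $0.99$,
\begin{equation}\label{fools}
|\E_s f(G(s))-\E_\rho f|\le\eta\qquad\text{for every $k$-DNF $f$.}
\end{equation}
Here $s$ is a uniform seed. Any one variable of $G(s)$ is computable with work $\tO(1)$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

We will apply $G$ to quotients of smoothed clauses. For a clause $C$, define
\[
a_C(x)=2^{-(\text{number of literals of $C$ that are false in $x$})}.
\]
This is the probability that $x$ satisfies a uniformly random subset of $C$.

\begin{lemma}\label{quotient}
Suppose that (\ref{fools}) holds. Let $F=f\prod_{i=1}^dU_i/A_i$ with $0\le d\le t$. Here $f$ is a $k$-DNF, each $U_i$ is a sum of nonnegative functions of at most $k$ variables, and each $A_i$ is a nonempty positive combination of functions $a_C$ with $W(C)\le k$. Then
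\[
|\E_sF(G(s))-\E_\rho F|\le e^{-4L}\,\E_\rho F.
\]
\end{lemma}
\begin{proof}
The inequality is preserved under nonnegative combinations. So we may assume that $\prod_iU_i$ is the indicator $1_D$ of a clause of width at most $tk$, and that the coefficients of each $A_i$ sum to one. Then $2^{-k}\le A_i\le1$. If $f1_D$ vanishes identically, there is nothing to prove. Otherwise $\E_\rho F\ge b^{(t+1)k}$.

Let $j_0=\lceil2^k\log(1/\eta)\rceil\le\lambda^2$. Replace each $1/A_i$ by
\[
\sum_{0\le j<j_0}(1-A_i)^j=\frac{1-(1-A_i)^{j_0}}{A_i}.
\]
Since $(1-A_i)^{j_0}\le\eta$, this lowers $F$ pointwise by at most $t\eta2^{kt}$. The result is a sum of at most $\lambda^{2t}$ products $f1_D\prod_i(1-A_i)^{j_i}$.

Now $A_i(x)$ is the probability that $x$ satisfies a certain random clause of width at most $k$, and $1_D$ is the complement of a $1$-DNF. So each product is an average of functions $f(1-g)=(f\vee g)-g$, where $g$ is a $k$-DNF. By (\ref{fools}), each product has error at most $2\eta$. The total error is at most $3\eta\lambda^{2t}$. Dividing by $b^{(t+1)k}$ gives at most $\eta\lambda^{3t}\le e^{-4L}$.
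\end{proof}

\section{Main Algorithm}

The algorithm writes $\mu$, up to a small error, as a signed sum of expectations to which Lemma~\ref{quotient} applies block by block. It then estimates each of them by sampling.

We first discard every clause whose probability is less than $\Lambda^{-2}$ times the largest clause probability. This lowers $\mu$ by at most $m\mu/\Lambda^2\le\eps\mu/\Lambda$. From now on, $\Phi$ and $\mu$ refer to the remaining formula. The \emph{distance} between two clauses is $|C\triangle C'|$.

\begin{observation}\label{far}
There is an integer $r=O(\lambda)$ such that $\E_\rho[a_{C'}\mid C]\le\Lambda^{-4}$ whenever $C,C'\in\Phi$ have distance greater than $r$.
\end{observation}
\begin{proof}
We have $\Lambda^{-2}\le\rho(C)/\rho(C')\le(1-b)^{|C\setminus C'|}b^{-|C'\setminus C|}$. Hence $|C\triangle C'|=O(|C'\setminus C|+\lambda)$. Given $C$, the literals of $C'\setminus C$ are false independently, each with probability at least $b$. So $\E_\rho[a_{C'}\mid C]\le(1-b/2)^{|C'\setminus C|}$.
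\end{proof}

We call such a pair of clauses \emph{far}. The next two lemmas supply our data structures, and are proved in Section~\ref{data}.

\begin{lemma}\label{cover}
With $O(\lambda)$ random bits and work $\tO(mw\Lambda^{2\gamma})$, one can partition $\Phi$ into \emph{cores} $K$, each with a \emph{root} $C_K\in K$ and a \emph{cluster} $\Phi_K\subseteq\Phi$. With probability at least $0.99$, the following hold for fixed parameters $R=\Theta(\lambda)$ and $H=\tO(\Lambda^\gamma)$.
\begin{enumerate}
\item[(a)] $\Phi_K$ contains every clause within distance $2r$ of a clause of $K$.
\item[(b)] Every clause of $\Phi_K$ is within distance $R$ of $C_K$.
\item[(c)] The cores fall into at most $H$ classes. If $K\ne K'$ are in the same class, then every clause of $\Phi_K$ is far from every clause of $\Phi_{K'}$.
\end{enumerate}
\end{lemma}

By (c), we have $\sum_KW(\Phi_K)\le Hmw$. For each core, define
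\[
\phi_K=\frac{\sum_{C\in K}a_C}{\sum_{C\in\Phi_K}a_C},\qquad F_K=f_{\Phi_K}\phi_K,\qquad\mu_K=\E_\rho f_{\Phi_K}.
\]
The quantity $\E_\rho F_K$ is the share of $\mu$ assigned to $K$.

Fix a core $K$. The variables of $C_K$ are \emph{inner}, and the other variables of $\Phi_K$ are \emph{outer}. Each clause of $\Phi_K$ contains at most $R$ outer variables and omits at most $R$ inner ones. A \emph{block map} $h$ assigns each outer variable to one of $B$ blocks. From each clause $C$, keep the first $k$ literals in every block. Its other outer literals are its \emph{excess literals}, and $\ex_h(C)$ is their number. We say that $h$ \emph{overloads} $C$ if $\ex_h(C)>0$.

\begin{lemma}\label{maps}
For some $B=\Theta(\lambda/\log\lambda)$ and some power of two $M=\tO(\Lambda^\gamma)$, both independent of $K$, one can deterministically construct a list of $M$ block maps with work $\tO(W(\Phi_K)\Lambda^\gamma)$. A uniformly random map $h$ from the list satisfies
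\[
\E_h\bigl[2^{\ex_h(C)}-1\bigr]\le\pi\qquad\text{for every }C\in\Phi_K.
\]
In particular, $h$ overloads $C$ with probability at most $\pi$.
\end{lemma}

We next describe how to adapt $F_K$ to a block map. A \emph{denominator} is a sum $A=\sum_{C\in\Phi_K}a_{C'}$, with one subclause $C'\subseteq C$ for each $C$. A \emph{numerator} is a sum $U=\sum_{C\in\Phi_K}u_C$, where each $u_C$ is $0$, or $a_C$, or $a_{C''}-a_{C'}$ with $C''\subseteq C'\subseteq C$. All these summands are nonnegative. A \emph{fraction of order $d$} is a formal product of $d$ quotients $U/A$. Thus $\phi_K$ has order one.

Given $h$, let $\Psi^h$ be $\Psi$ without its overloaded clauses. Let $U^h$ be $U$ without the summands of overloaded clauses. Let $A^h$ be obtained from $A$ by removing the excess literals of $C$ from $C'$, for each $C$. Applying these operations to all factors of a fraction $\phi$ gives a fraction $\phi^h\le\phi$. The differences $U-U^h$ and $A^h-A$ are again numerators, and
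\begin{equation}\label{difference}
\frac UA-\frac{U^h}{A^h}=\frac{U-U^h}{A}+\frac{U^h}{A}\cdot\frac{A^h-A}{A^h}.
\end{equation}
If $\phi$ has order $d$, then changing its factors one at a time writes $\phi-\phi^h$ as a sum of $2d$ fractions of order at most $d+1$. Procedure~\ref{expand} uses this to pass whatever one block map loses on to the next.

\begin{procedure}[ht]
\caption{Expansion of $F_K$}\label{expand}
\begin{algorithmic}[1]
\REQUIRE A core $K$ and block maps $h_1,\dots,h_t$.
\STATE Let the list $\mathcal R$ contain the single term $f_{\Phi_K}\phi_K$.
\FOR{$h=h_1,\dots,h_t$}
\FOR{each term $\pm f_\Psi\phi$ in $\mathcal R$ at the start of this round}
\STATE Output the term $\pm f_{\Psi^h}\phi^h$, labelled with $h$.
\STATE In $\mathcal R$, replace $\pm f_\Psi\phi$ by the terms of $\pm\bigl(f_\Psi\phi^h-f_{\Psi^h}\phi^h+f_\Psi(\phi-\phi^h)\bigr)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
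\end{procedure}

Let $\nu_h$ be the following distribution. The inner variables are drawn from $\rho$. The variables of block $j$ are copied from $G(s_j)$, where $s_1,\dots,s_B$ are independent uniform seeds. For each output term $\pm f_\Psi\phi$ with label $h$, we estimate $\E_{\nu_h}[f_\Psi\phi]$. Procedure~\ref{trial} is one \emph{trial} of this estimate. It is a Karp--Luby trial with an importance weight $\theta$, which corrects for the way the seeds are found. We write $C_j$ for the part of $C$ in block $j$.

\begin{procedure}[ht]
\caption{One trial}\label{trial}
\begin{algorithmic}[1]
\REQUIRE An output term $f_\Psi\phi$ with label $h$ and $\Psi\ne\emptyset$.
\STATE Independently for each block, draw $\lceil\lambda^2\rceil$ pairwise independent seeds.
\STATE Choose $C\in\Psi$ with probability $\rho(C)/\rho(\Psi)$. Draw the inner variables of $x$ from $\rho$ conditioned on $C$.
\FOR{$j=1,\dots,B$}
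\STATE Let $\hat p_j$ be the fraction of the seeds $s$ of block $j$ for which $G(s)$ satisfies $C_j$. If $\hat p_j=0$, return $(0,0)$.
\STATE Fill block $j$ of $x$ using a uniformly random one of these satisfying seeds.
\ENDFOR
\STATE Set $\theta=\prod_j\hat p_j/\rho(C_j)$. With probability $1-\min\{1,\theta\}$, return $(0,0)$.
\STATE\label{scan} If $C$ is not the first clause of $\Psi$ that is true in $x$, return $(0,0)$.
\RETURN $(X,Y)$, where $X=\max\{1,\theta\}$ and $Y=X\phi(x)$.
\end{algorithmic}
\end{procedure}

\begin{algorithm}[ht]
\caption{Main Algorithm (constant confidence)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Formula $\Phi$, weights $\rho$ and accuracy $\eps$.
\STATE Discard the light clauses and compute the cores (Lemma~\ref{cover}).
\STATE Choose the generator $G$ (Theorem~\ref{generator}).
\STATE Draw $t$ independent uniform indices in $\{1,\dots,M\}$.
\STATE Draw one string of $O(s^*)$ bits, to be reused for all estimates.
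\FOR{each core $K$}
\STATE Build its list of block maps, and let $h_1,\dots,h_t$ be the indexed entries.
\STATE Run Procedure~\ref{expand}.
\STATE Estimate $\E_{\nu_h}[f_\Psi\phi]$ for each output term by repeated trials (Lemma~\ref{estimate}).
\ENDFOR
\RETURN the signed sum of all estimates.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Algorithm}

We bound the error of each stage in turn. In the four lemmas below, we assume that (\ref{fools}) and the conclusions of Lemma~\ref{cover} hold.

\begin{lemma}\label{local}
We have $|\sum_K\E_\rho F_K-\mu|\le\eps\mu/\Lambda$ and $\sum_K\mu_K\le2H\mu$.
\end{lemma}
\begin{proof}
Let $E(x)=\sum1_C(x)a_{C'}(x)$, summed over ordered far pairs $(C,C')$. By Observation~\ref{far}, $\E_\rho E\le m^2\Lambda^{-4}\mu$.

Fix $x$ satisfying $\Phi$, and fix a core $K$. Let $U_K\le A_K\le A$ be the sums of $a_C(x)$ over $K$, $\Phi_K$ and $\Phi$ respectively. Note that $A\ge1$. We claim that
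\[
|F_K(x)-U_K/A|\le E(x).
\]
Suppose first that some true clause $C$ is within distance $r$ of a clause of $K$. Then $\Phi_K$ contains every clause within distance $r$ of $C$. So $F_K(x)=U_K/A_K$ and $A-A_K\le E(x)$, which gives the claim. Otherwise, all of $K$ is far from a true clause, and $U_K\le E(x)$. Since $f_{\Phi_K}(x)=1$ implies $A_K\ge1$, both $F_K(x)$ and $U_K/A$ then lie in $[0,E(x)]$.

The values $U_K/A$ sum to one over the cores. If $x$ does not satisfy $\Phi$, every $F_K(x)$ is zero. Hence $|\sum_KF_K-f_\Phi|\le mE$ everywhere, and the first bound follows from $m\le\eps\Lambda$.

If $x$ satisfies $j\ge2$ clusters of one class, then $E(x)\ge j-1$. So the functions $f_{\Phi_K}$ of one class sum to at most $f_\Phi+E$. This gives the second bound.
\end{proof}

The next lemma is the reason that blocks of width $k$ suffice at every accuracy: the losses of the $t$ block maps multiply.

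\begin{lemma}\label{expansion}
Procedure~\ref{expand} outputs at most $\lambda^t$ terms. Each has order at most $t$ and satisfies $\phi\le1$ and $0\le f_\Psi\phi\le F_K$. Their signed sum $\tilde F_K$ satisfies, for every $x$,
\[
\E_{h_1,\dots,h_t}|F_K(x)-\tilde F_K(x)|\le(4t\pi)^tF_K(x).
\]
\end{lemma}
\begin{proof}
At the start of round $i$, all fractions have order at most $i$. So each term is replaced by at most $2t+2\le\lambda$ terms, and there are at most $\lambda^t$ outputs. The fraction $\phi^h$ and the fractions making up $\phi-\phi^h$ are nonnegative and sum to $\phi$. Thus every fraction that occurs is at most $\phi_K\le1$. The outputs and the terms of $\mathcal R$ always sum to $F_K$, so it remains to bound the sum of $\mathcal R$ at the end.

For $I\subseteq[t]$, let $\Psi_I$ consist of the clauses of $\Phi_K$ that no $h_i$ with $i\in I$ overloads. By induction on the rounds, the final sum of $\mathcal R$ is
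\[
\sum_{S\subseteq[t]}\Delta_S\,\psi_S,\qquad\text{where}\quad\Delta_S=\sum_{I\subseteq S}(-1)^{|I|}f_{\Psi_I}.
\]
Here $\psi_S$ is the sum of fractions obtained from $\phi_K$ as follows. In round $i$, replace each fraction $\phi$ by $\phi^{h_i}$ if $i\in S$, and by the expansion of $\phi-\phi^{h_i}$ if $i\notin S$. Fix $x$ and $S$.

\emph{The factor $\psi_S$.} Lemma~\ref{maps} gives $\E_h[U-U^h]\le\pi U$ and $\E_h[A^h-A]\le\pi A$. Since $U^h\le U$ and $A^h\ge A$, the right side of (\ref{difference}) has mean at most $2\pi U/A$. Therefore $\E_h[\phi-\phi^h]\le2t\pi\phi$ for any fixed fraction of order at most $t$. Condition on the maps $h_i$ with $i\in S$. Their rounds cannot increase the sum of fractions, and every other round uses a fresh map. Hence
\[
\E[\psi_S(x)\mid(h_i)_{i\in S}]\le(2t\pi)^{t-|S|}\phi_K(x).
\]

\emph{The factor $\Delta_S$.} For fixed maps, we compute $f_{\Psi_I}(x)$ by a decision tree that queries whether indices of $S$ lie in $I$. Let $J$ be the set of indices found so far to lie in $I$. If $\Psi_J$ has no true clause, answer $0$. Otherwise let $C$ be its first true clause, and query the least unqueried $i\in S$ such that $h_i$ overloads $C$. If there is no such $i$, then $C\in\Psi_I$, and we answer $1$.

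A leaf of depth less than $|S|$ contributes zero to the alternating sum. So $|\Delta_S(x)|$ is at most the number of leaves of depth $|S|$. Such a leaf is specified by an ordering of $S$ and a sequence of answers. For a given specification to occur, each map in the ordering must overload a clause determined by the maps before it. This has probability at most $\pi^{|S|}$. Also, $\Delta_S(x)=0$ if $f_{\Phi_K}(x)=0$. Thus
\[
\E|\Delta_S(x)|\le|S|!\,2^{|S|}\pi^{|S|}f_{\Phi_K}(x)\le(2t\pi)^{|S|}f_{\Phi_K}(x).
\]

Since $\Delta_S$ depends only on $(h_i)_{i\in S}$, we may multiply the two bounds. Summing over the $2^t$ sets $S$ completes the proof.
\end{proof}

\begin{lemma}\label{hybrid}
For every output term with label $h$,
\[
|\E_{\nu_h}[f_\Psi\phi]-\E_\rho[f_\Psi\phi]|\le e^{-3L}\,\E_\rho[f_\Psi\phi].
\]
The same holds with $\phi$ replaced by $1$.
\end{lemma}
\begin{proof}
Switch the blocks from $\rho$ to $G$ one at a time. Every clause of $\Psi$, and every summand in $\phi$, involves at most $k$ variables of any block. So for each setting of the variables outside the current block, Lemma~\ref{quotient} applies. Each switch multiplies the expectation by a factor within $1\pm e^{-4L}$, and there are $B\le\lambda/2\le e^L/2$ switches.
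\end{proof}

We next analyze the trials. As in \cite{KLM,BHS}, a trial is cheap when many clauses are true, and the number of trials is set by a stopping rule.

\begin{lemma}\label{estimate}
Let $\xi=\eps/(2H\lambda^{t+1})$. For an output term of the core $K$, one can estimate $\E_{\nu_h}[f_\Psi\phi]$ to within $\xi\mu_K$ with probability at least $1-\Lambda^{-3}$, using $O(s^*)$ random bits and work $\tO(W(\Phi_K)/\xi^2)$.
\end{lemma}
\begin{proof}
If $\Psi$ is empty, the answer is zero. Otherwise, write $\nu=\nu_h$ and $p=\E_\nu f_\Psi/\rho(\Psi)$. Lemma~\ref{hybrid} gives $1/(2|\Psi|)\le p\le2$ and $p\,\rho(\Psi)\le2\mu_K$.

\emph{Moments.} Fix $C$ and a setting $y$ of block $j$ that satisfies $C_j$. Given the seeds of the block, $\hat p_j$ times the probability of choosing $y$ equals the fraction of those seeds that produce $y$. By pairwise independence,
\[
\E[\hat p_j1_{y\text{ chosen}}]=\nu(y),\qquad
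\E[\hat p_j^21_{y\text{ chosen}}]\le\nu(y)\bigl(\nu(C_j)+\lambda^{-2}\bigr).
\]
By (\ref{fools}) and $\rho(C_j)\ge b^k$, the last factor is at most $(1+1/\lambda)\rho(C_j)$. Let $1_{C,x}$ indicate that the trial chooses $C$ and $x$, where $x$ satisfies $C$. Multiplying over the $B\le\lambda/2$ blocks and the inner variables gives
\begin{equation}\label{weights}
\E[\theta1_{C,x}]=\frac{\nu(x)}{\rho(\Psi)},\qquad\E[\theta^21_{C,x}]\le\frac{2\nu(x)}{\rho(\Psi)}.
\end{equation}
Every satisfying $x$ has exactly one first true clause. Moreover, $\min\{1,\theta\}\max\{1,\theta\}=\theta$. Hence
\[
\E X=p,\qquad\E Y=\E_\nu[f_\Psi\phi]/\rho(\Psi),\qquad\E Y^2\le\E X^2\le3p.
\]

\emph{Work of a trial.} We store each clause together with its difference from the root. The assignment $x$ is represented by $C$, the values of at most $R$ further inner variables, and the $B$ chosen seeds. The lines before Line~\ref{scan} then cost $\tO(1)$, as does looking up a variable.

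For Line~\ref{scan}, pad the clause list to a length $m'\le2|\Psi|$ that is a power of two. Probe $m'$ uniform, $3$-wise independent positions, and stop on finding a true clause earlier than $C$. If none is found, scan the whole list. Suppose there are $i\ge1$ earlier true clauses. Conditioned on probe $j+1$, the first $j$ probes are pairwise independent. By Chebyshev's inequality, they all fail with probability at most $m'/(ij)$. Likewise, the full scan has probability at most $1/i$. The expected cost is therefore $\tO(W(\Phi_K)/i)$. For $i=0$, the cost is $\tO(W(\Phi_K))$, including the evaluation of $\phi$.

By (\ref{weights}), Line~\ref{scan} is reached with a given pair $(C,x)$ with probability at most $\nu(x)/\rho(\Psi)$. Sum over the true clauses of $x$, and then over $x$. The expected work of a trial is $\tO(1+pW(\Phi_K))=\tO(pW(\Phi_K))$.

\emph{Randomness of a trial.} The seeds and probes use $O(BL+\lambda)=O(s^*)$ bits. Given these, the remaining choices have at most $2m2^R\lceil\lambda^2\rceil^B=\Lambda^{O(1)}$ joint outcomes. We make them by successively subdividing $[0,1]$ and locating a single random point with $O(\lambda)$ binary digits. This has total variation error $\Lambda^{-c}$, for any constant $c$ we choose. Both $X\le b^{-R}$ and the work of a trial are at most $\Lambda^{O(1)}$. So all the expectations above change by at most $\Lambda^{-10}$, which is negligible beside $\xi p\ge\Lambda^{-3}$.

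\emph{Stopping rule.} Let $T=c'/\xi^2$ for a large constant $c'$. Run pairwise independent trials. Stop at the first power of two $j$ for which $X_1+\dots+X_j\ge T$, and return $\rho(\Psi)(Y_1+\dots+Y_j)/j$.

By Markov's inequality, we stop at some $j\le T/(100p)$ with probability at most $0.02$. For any larger power of two $j$, the average of $X$ or of $Y$ deviates from its mean by more than $\xi p/4$ with probability $O(1/(jp\xi^2))$. These probabilities sum to $O(1/c')\le0.01$. If none of these events occurs, we stop with $j\le4T/p$, and the error is at most $\xi p\,\rho(\Psi)/2\le\xi\mu_K$.

The first $4T/p\le8mT$ trials need $O(s^*)$ bits in total by (F1), and have expected work $\tO(W(\Phi_K)/\xi^2)$. Abort after $8mT$ trials, or once the work exceeds $100$ times this bound. The estimate succeeds with probability at least $0.9$. Taking a median by (F3) gives the stated confidence.
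\end{proof}

\begin{theorem}\label{main}
Fix $b\in(0,1/2]$ and $\gamma>0$. Let $\eps,\delta\in(0,3/4)$, and suppose every weight $\rho(v)$ lies in $[b,1-b]$. Put $\Lambda=16mw/\eps$. Then an $(\eps,\delta)$ approximation of $\mu$ can be computed with worst-case work
\[
O\Bigl(\frac{mw\,\Lambda^\gamma\log(1/\delta)}{\eps^2}\Bigr)
\]
and worst-case randomness complexity
\[
O\Bigl(\log\Lambda+\frac{\log\Lambda\,\log(1/\eps)}{\log\log\Lambda}+\log\frac1\delta\Bigr).
\]
\end{theorem}
\begin{proof}
We first show that Algorithm~\ref{alg} succeeds with probability at least $0.9$. With probability at least $0.98$, both the cores and the generator have their stated properties. Assume this. There are four sources of error.
\begin{itemize}
\item Discarding light clauses and passing to $\sum_K\E_\rho F_K$ costs $O(\eps\mu/\Lambda)$, by Lemma~\ref{local}. In particular, $\sum_K\E_\rho F_K\le2\mu$.
\item Replacing each $F_K$ by $\tilde F_K$ costs at most $2\eps\mu/\lambda$ in expectation, by Lemma~\ref{expansion} and (\ref{params}). So it costs at most $200\eps\mu/\lambda$ with probability at least $0.99$.
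\item Replacing $\rho$ by $\nu_h$ in each output term costs at most $\lambda^te^{-3L}\sum_K\E_\rho F_K\le2\eps\mu/\lambda$, by Lemmas~\ref{expansion} and~\ref{hybrid}.
\item There are at most $m\lambda^t\le\Lambda^2$ estimates. By a union bound, all succeed with probability at least $1-1/\Lambda$. Their total error is then at most $\xi\lambda^t\sum_K\mu_K\le\eps\mu/\lambda$.
\end{itemize}
The sum is $O(\eps\mu/\lambda)$, which is below $\eps\mu$ for large $\Lambda$. No independence between different cores was used.

The cores use $O(\lambda)$ random bits, the generator $O(\sqrt\lambda L)$, the indices $O(t\lambda)$, and the shared string $O(s^*)$. Each of these is $O(s^*)$. The work is dominated by the estimates, and is
\[
\tO\Bigl(\lambda^t\xi^{-2}\sum_KW(\Phi_K)\Bigr)=\tO\bigl(H^3\lambda^{3t}mw/\eps^2\bigr)=\tO\bigl(mw\Lambda^{6\gamma}/\eps^2\bigr).
\]
If a run would exceed these bounds, we abort it and return zero.

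Finally, take the median of $O(\log(1/\delta))$ runs by (F3). Running the construction with $\min\{\gamma/7,1/10\}$ in place of $\gamma$ gives the stated work.
\end{proof}

\begin{corollary}
For fixed $b$, one can deterministically approximate $\mu$ to relative error $\eps$ in time $\Lambda^{O(1+\log(1/\eps)/\log\log\Lambda)}$. With $N=mw$ and $\eps\ge N^{-O(1)}$, this is $N^{O(\log N/\log\log N)}$.
\end{corollary}
\begin{proof}
Take the median of the outputs of Algorithm~\ref{alg} over all random strings.
\end{proof}

\section{Data structures and implementation notes}\label{data}

It remains to build the clusters and the block maps. For the clusters, we combine bit sampling \cite{IM} with the ball-growing construction of sparse covers \cite{AP}.

\begin{proof}[Proof of Lemma~\ref{cover}]
Choose a constant integer $j$ with $(1-2^{-j})^{2r}\ge\Lambda^{-\gamma}$. Then choose an integer $r'=\Theta(\lambda)$ with $r'\ge2r$ and $(1-2^{-j})^{r'}\le\Lambda^{-4}$. Give each literal $j$ bits from (F2), and let $T$ be the set of literals whose bits are all one. Sort the clauses into \emph{buckets} according to $C\cap T$.

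Two clauses share a bucket exactly when $T$ misses their symmetric difference. The event that $T$ misses a given set of at most $r'$ literals has Fourier norm at most $2^{r'}$. So a seed of $O(\lambda)$ bits gives it the correct probability up to $\Lambda^{-4}$. A pair at distance at most $2r$ then shares a bucket with probability at least $\Lambda^{-\gamma}/2$. A pair at distance at least $r'$ does so with probability at most $2\Lambda^{-4}$.

A batch of $\lceil20\Lambda^\gamma\rceil$ pairwise independent sets $T$ catches a given pair of the first kind with probability at least $0.9$. Take $O(\lambda)$ batches by (F3), so that each such pair is missed with probability at most $\Lambda^{-3}$. This uses $O(\lambda)$ bits. Call two clauses \emph{adjacent} if they share any bucket. By a union bound, with probability at least $0.99$, all pairs at distance at most $2r$ are adjacent, and all adjacent pairs have distance less than $r'$.

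We build one class of cores per phase. At the start of a phase, every clause not yet in a core is \emph{eligible}. While there is an eligible clause, take it as a root and let $K_0$ contain just that clause. Let $K_{i+1}$ be the set of eligible clauses within three steps of $K_i$ in the full adjacency graph. Stop at the first $i$ with $|K_{i+1}|\le\Lambda^\gamma|K_i|$. Make $K=K_i$ a core, let $\Phi_K$ consist of $K$ and its neighbors, and make all of $K_{i+1}$ ineligible.

Property (a) is immediate. Since $m\le\Lambda$, we stop with $i\le1/\gamma$, so (b) holds with $R=\lceil3/\gamma+1\rceil r'$. Two cores of one phase are at least four steps apart. Hence their clusters are disjoint and non-adjacent, and so are far from each other. Each phase assigns at least a $\Lambda^{-\gamma}$ fraction of the remaining clauses. This gives (c) with $H=\lceil\lambda\Lambda^\gamma\rceil$.

For the work bound, search the bipartite graph between clauses and buckets, which has size $\tO(m\Lambda^\gamma)$. Within a phase, expand each pair (vertex, remaining depth at most $6$) only once. A second expansion is unnecessary: every clause it could reach has already been collected for the current ball or is ineligible. Each bucket meets at most one core of a phase, so the clusters can also be listed in linear time. All phases together cost $\tO(m\Lambda^{2\gamma})$, and forming the buckets costs $\tO(mw\Lambda^\gamma)$.
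\end{proof}

For the block maps, we use conditional expectations and multiplicative weights.

\begin{proof}[Proof of Lemma~\ref{maps}]
Let $u=\lceil1/\gamma\rceil$, and first let $h$ be fully random. The quantity $2^{u\,\ex_h(C)}$ is at most $\prod_j(1+\sum_S2^{u|S|})$, where $S$ ranges over the subsets of $C_j$ with more than $k$ elements. Expand the product. The sets chosen for different blocks are disjoint, so
\[
\E\,2^{u\,\ex_h(C)}\le\Bigl(1+\sum_{i>k}\binom Ri\Bigl(\frac{2^u}B\Bigr)^i\Bigr)^B\le\Bigl(1+\sum_{i>k}\Bigl(\frac{e2^uR}{kB}\Bigr)^i\Bigr)^B.
\]
Recall that $k=\Theta(\log\lambda)$ and $\pi=\lambda^{-O(1)}$. Taking $B$ to be a large constant times $R/k$ makes this at most $1+\pi/8$.

Let $Y_C(h)=2^{\ex_h(C)}-1$ and $Y_{\max}=(2m)^\gamma$. Let $M$ be the least power of two that is at least $4\lambda Y_{\max}/\pi$. Start with weight $\omega_C=1$ on each $C\in\Phi_K$. In each of $M$ rounds, let $\bar\omega$ be the weights normalized to sum to one, and find $h$ with
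\[
\sum_C(\bar\omega_C+1/m)\bigl(2^{u\,\ex_h(C)}-1\bigr)\le\pi/4.
\]
This bound holds in expectation for a fully random map, so we can find $h$ by fixing one variable at a time. For one clause, the conditional expectation is computed with work $\tO(1)$ by dynamic programming over the blocks, tracking the number of variables still to be placed. A variable affects only the clauses that contain it. So a round costs $\tO(W(\Phi_K))$.

The chosen map satisfies $2^{u\,\ex_h(C)}\le2m$, and hence $Y_C(h)\le Y_{\max}$, for every $C$. It also satisfies $\sum_C\bar\omega_CY_C(h)\le\pi/4$. Add it to the list, and multiply each $\omega_C$ by $1+Y_C(h)/Y_{\max}$. Since $2^y\le1+y$ on $[0,1]$, at the end
\[
2^{\sum_hY_C(h)/Y_{\max}}\le\omega_C\le m\exp\bigl(M\pi/(4Y_{\max})\bigr).
\]
Taking logarithms gives $\frac1M\sum_hY_C(h)\le\pi/(2\log2)<\pi$.
\end{proof}

\section{Discussion}

\paragraph{Randomness.} For inverse-polylogarithmic $\eps$ and inverse-polynomial $\delta$, Theorem~\ref{main} uses $O(\log N)$ bits. Reducing this to $o(\log N)$ at the same work would give a deterministic algorithm with work $N^{1+\gamma+o(1)}$. We do not know whether that is possible, or whether $O(\log N)$ bits suffice for inverse-polynomial $\eps$.

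\paragraph{Work and weights.} We have not removed the factor $\Lambda^\gamma$ from the work, or the assumption that $b$ is constant. The hidden constants are large, and we make no claim about practical performance.

\appendix

\section{Proof of Theorem~\ref{generator}}\label{app}

There are too many $k$-DNFs for a union bound. In the spirit of the sparsification lemma \cite{IPZ}, and of its uses and variants in \cite{OpenAI,Ghe}, we cut each one into pieces with short descriptions. Let
\[
\Gamma=(4/b)^k,\qquad\tau=(2\Gamma)^{-4},\qquad\zeta=(\eta/2\Gamma)^2.
\]
Then $1/\tau\le\lambda^{1/10}$ and $\log(1/\zeta)=\Theta(L)$. We write $D(\cdot\|\cdot)$ for relative entropy.

We begin with a weighted form of the decision list compression of Lovett, Wu and Zhang \cite{LWZ}.

\begin{proposition}\label{compression}
Let $C_1,C_2,\dots$ be clauses of width at most $\ell$, and let $u_i$ be the probability under $\rho$ that $C_i$ is the first true one. Then $\sum_iu_i^{1/4}\le(4/b)^\ell$.
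\end{proposition}
\begin{proof}
Draw $x\sim\rho$, and let $T$ contain each variable independently with probability $1/4$. Let $v_i$ be the probability that $C_i$ is the first clause that is true and has all its variables in $T$. Then $\sum_iv_i\le1$.

Fix $i$ with $u_i>0$. Let $P$ be the set of assignments to the variables outside $C_i$ which, together with $C_i$, satisfy no earlier clause. Then $\rho(P)\ge u_i$. Let $\sigma$ be $\rho$ conditioned on $P$, and let a subscript $T$ denote projection onto those of these variables that lie in $T$. By the chain rule and convexity,
\[
D(\sigma_T\|\rho_T)\le\sum_{v\in T}\E_\sigma D\bigl(\sigma(x_v\mid x_{<v})\,\|\,\rho(x_v)\bigr).
\]
So $\E_TD(\sigma_T\|\rho_T)\le\frac14D(\sigma\|\rho)=\frac14\log(1/\rho(P))$. As $\sigma_T$ is supported on $P_T$, we have $\rho_T(P_T)\ge\exp(-D(\sigma_T\|\rho_T))$. Jensen's inequality now gives $\E_T\rho_T(P_T)\ge u_i^{1/4}$.

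The event defining $v_i$ occurs if $C_i$ is true, its variables lie in $T$, and $x_T\in P_T$. Hence $v_i\ge(b/4)^\ell u_i^{1/4}$.
\end{proof}

A \emph{pattern} is a clause of width at most $k$. A \emph{CNF set} is the set of all assignments that satisfy no pattern in some given list. A nonempty CNF set $P$ is \emph{separated} if every pattern $Q$ has $\rho(Q\mid P)=0$ or $\rho(Q\mid P)\ge\tau$.

\begin{lemma}\label{pieces}
For every $k$-DNF $f$, the assignments can be partitioned into separated sets $P$, with $f$ constant on each, such that $\sum_P\sqrt{\rho(P)}\le2\Gamma$.
\end{lemma}
\begin{proof}
List the clauses of $f$, followed by the empty clause, and split the assignments by their first true clause. Each part is a CNF set on which $f$ is constant. While some nonempty part $P$ has a pattern with $0<\rho(Q\mid P)<\tau$, split it into a \emph{yes} part $P\cap Q$ and a \emph{no} part $P\setminus Q$. Both are nonempty CNF sets, so the process ends with separated sets. Order the final parts by their initial clause, and then with yes before no at every split.

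Suppose a final part $P$ took $j$ yes steps. Then $\rho(P)\le\tau^j$. Let $D_P$ be the union of its initial clause and its yes patterns, a clause of width at most $(j+1)k$. Every $x\in P$ satisfies $D_P$. If $P'$ precedes $P$, then $x$ violates $D_{P'}$, because it violates the clause or pattern at which the two parts diverged.

Apply Proposition~\ref{compression} to the clauses $D_P$ of the parts with exactly $j$ yes steps. Over those parts, $\sum\rho(P)^{1/4}\le\Gamma^{j+1}$. Therefore $\sum\rho(P)^{1/2}\le\Gamma^{j+1}\tau^{j/4}=\Gamma2^{-j}$. Now sum over $j\ge0$.
\end{proof}

Let $n_0=\lceil k\log(1/\zeta)/(b\tau)\rceil$. Then $n_0=O(\lambda^{1/10}L\log\lambda)$, and in particular $n_0\le\lambda^2$.

\begin{lemma}\label{describe}
A separated set $P$ with $\rho(P)\ge\zeta$ depends on at most $n_0$ variables. Up to renaming variables, there are at most $\exp(O(n_0k\tau^{-1}\log\lambda))$ such sets.
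\end{lemma}
\begin{proof}
The set $P$ is defined by forbidding the inclusion-minimal patterns disjoint from it. Call a variable $v$ \emph{relevant} if it occurs in such a pattern. Deleting its literal leaves a pattern $Q_v$ that meets $P$, so $\rho(Q_v\mid P)\ge\tau$. Within $P$, the pattern $Q_v$ forces the value of $v$.

Let $\sigma$ be $\rho$ conditioned on $P$. Expand $D(\sigma\|\rho)\le\log(1/\zeta)$ by the chain rule, in a uniformly random order of the variables, as in the coding argument of \cite{PPZ}. With probability at least $1/k$, a relevant $v$ comes after all variables of $Q_v$. If $Q_v$ is also true, then $v$ contributes at least $\log\frac1{1-b}\ge b$. So each relevant variable contributes at least $b\tau/k$ in expectation, and there are at most $n_0$ of them.

There are at most $(2n_0+1)^k$ patterns on the relevant variables. By a union bound, $O(k\tau^{-1}\log\lambda)$ samples from $\sigma$ cover all those that meet $P$, with positive probability. These samples, restricted to the relevant variables, determine $P$. Indeed, $x\in P$ exactly when every pattern on those variables that is true in $x$ is true in some sample.
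\end{proof}

Naming the relevant variables and their weights would still take too many bits. We avoid this by hashing. Let $q$ be a power of two with $\lambda^{12}\le q<2\lambda^{12}$. A \emph{table} $g$ assigns a value in $\{0,1/q,\dots,(q-1)/q\}$ to each of $q$ \emph{colors}. Choose $d_0=O(L)$ with $2^{d_0}\ge\max\{q,16n_0/\zeta\}$, and let $\rho_v$ be $\rho(v)$ rounded down to a multiple of $2^{-d_0}$. Use a seed $z$ for (F2) to give each variable a color $\chi_v$ and a number $y_v\in[0,1)$ with $d_0$ binary digits. Define the assignment $x=x(z,g)$ by
\[
x_v=1\quad\Longleftrightarrow\quad\bigl(y_v+g(\chi_v)\bigr)\bmod1<\rho_v.
\]

\begin{proposition}\label{colors}
The seed $z$ can be given length $O(L)$ so that the following holds. For uniform $z$ and a uniform table $g$, every function $T$ from at most $n_0$ variables to $\{0,1\}$ satisfies $|\E\,T(x(z,g))-\E_\rho T|\le\zeta/2$.
\end{proposition}
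\begin{proof}
Let $\ell=\lceil\log(16/\zeta)/\log\lambda\rceil$. Then $\lambda^{-\ell}\le\zeta/16$ and $\lambda^\ell=e^{O(L)}$. Expand
\[
T=\sum_Sc_S\prod_{v\in S}(x_v-\rho_v).
\]
Each $c_S$ is an average of iterated differences of $T$, so $|c_S|\le2^{|S|}$. Also $|c_\emptyset-\E_\rho T|\le n_02^{-d_0}\le\zeta/16$. Let $T_{\le}$ consist of the terms with $|S|\le3\ell$, and let $T_>=T-T_{\le}$. Pointwise, $|T_\le|\le(3n_0)^{3\ell}$, and so $|T_>|\le2(3n_0)^{3\ell}$.

Fix $g$, and view $x_v$ as a function of the bits of $(\chi_v,y_v)$. A cyclic interval is a disjoint union of at most $4d_0$ dyadic intervals, so $x_v$ has Fourier norm at most $4d_0q$. Thus $T_\le$ has Fourier norm $\lambda^{O(\ell)}=e^{O(L)}$ and degree at most $3\ell(d_0+\log_2q)$. On uniform bits, its mean is $c_\emptyset$. Apply (F2) with this degree and a suitable $\beta=e^{-O(L)}$ satisfying $\beta\le q^{-\ell}$. The seed has length $O(L)$, and $|\E\,T_\le-c_\emptyset|\le\zeta/16$.

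Say that a variable of $T$ \emph{collides} if another variable of $T$ has its color. Suppose more than $2\ell$ variables collide. Then some forest with $\ell$ edges has equal colors across each edge. There are at most $n_0^{2\ell}$ such forests. For each, the event is a linear subspace of the bits, and has probability at most $q^{-\ell}+\beta\le2q^{-\ell}$. So these seeds contribute at most $4(27n_0^5/q)^\ell\le4\lambda^{-\ell}$ to $|\E\,T_>|$.

Now fix a seed for which at most $2\ell$ variables collide. Over the choice of $g$, a non-colliding $x_v$ is independent of the other variables of $T$, and has mean within $1/q$ of $\rho_v$. Every term of $T_>$ has more than $\ell$ non-colliding variables. Hence
\[
|\E_gT_>|\le3^{2\ell}\sum_{j>\ell}(2n_0/q)^j\le\lambda^{-\ell}.
\]
The errors add up to at most $7\zeta/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generator}]
Consider all functions $g\mapsto1_P(x(z,g))$, where $z$ is any seed and $P$ is separated with $\rho(P)\ge\zeta$. Each reads at most $n_0$ entries of the table. It is determined by $P$ up to renaming, together with a color and a cyclic interval of table values for each relevant variable. By Lemma~\ref{describe}, the number of these functions is at most
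\[
q^{3n_0}\exp\bigl(O(n_0k\tau^{-1}\log\lambda)\bigr)\le\exp(\lambda^{1/4}L).
\]

Identify both the colors and the table values with $\mathbb F_q$. A random polynomial of degree less than $n_0$ gives a table with $n_0$-wise independent entries. On such a table, each of our functions has the same mean as on a uniform table. Let $u=2\lceil\lambda^{1/3}\rceil$, and let $I=e^{O(L)}$ be the least power of two that is at least $4ue^L/\zeta^2$. Choose tables $g_1,\dots,g_I$ whose coefficient vectors are $u$-wise independent. By (F1), this takes $O(u(n_0\log q+L))=O(\sqrt\lambda\,L)$ bits.

Again by (F1), the average of any one function over $g_1,\dots,g_I$ is within $\zeta/2$ of its mean, except with probability $2\exp(-\lambda^{1/3}L)$. With probability at least $0.99$, this holds for all the functions at once. Assume so, and define
\[
G(z,i)=x(z,g_i).
\]
The seed $s=(z,i)$ has length $O(L)$, and each variable is computable with work $\tO(1)$.

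By Proposition~\ref{colors}, every separated $P$ with $\rho(P)\ge\zeta$ has $\Pr_s(G(s)\in P)\ge\rho(P)-\zeta$. Therefore every separated $P$, of any probability, satisfies
\[
\rho(P)-\Pr_s(G(s)\in P)\le\min\{\rho(P),\zeta\}\le\sqrt{\zeta\rho(P)}.
\]
Given a $k$-DNF $f$, sum this over the parts from Lemma~\ref{pieces} on which $f=1$. This gives $\E_\rho f-\E_sf(G(s))\le2\Gamma\sqrt\zeta=\eta$. Summing over the parts on which $f=0$ gives the bound in the other direction.
\end{proof}

\end{document}
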